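\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newcommand{\items}{\mathcal{I}}
\newcommand{\buyers}{\mathcal{B}}
\newcommand{\Rp}{\mathbb{R}_+}

\title{Competitive Equilibria for Non-quasilinear Bidders\\
with Finite Willingness to Pay: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niazadeh and Wilkens state two main results on combinatorial auctions with continuous, monotone, non-quasilinear utilities. Fractional Walrasian equilibria exist, and true Walrasian equilibria are the integral optima of the configuration LP induced by fractional equilibrium prices.

We give short proofs of both. Existence follows from Brouwer's theorem, applied once to an explicit map on a box, provided that every buyer has a finite willingness to pay. The original statement omits this assumption and is false without it: enough copies of any buyer who violates it form a counterexample. The characterization follows from one identity, once the utility of buying nothing is normalized to be nonnegative. We also recover its formulation through an Arrow-Debreu market, provided that budgets cover the demanded bundles.
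\end{abstract}

\section{Introduction}

Demand for indivisible goods jumps. A commuter choosing between a bicycle and a rail pass may switch from one to the other over a single cent, and at the price where she switches she will accept any lottery between them. When utilities are quasilinear, linear programming finds the prices and lotteries that clear the market in expectation. Otherwise, the usual remedy is to treat demand as a set-valued map and apply a fixed point theorem for such maps.

Her \emph{regret}, however, does not jump. The utility she loses by taking the bicycle instead of her best option is a continuous function of prices. We use this to give short proofs of the two main results of \citet{NW}, their Theorems 5.2 and 5.3.

\paragraph{Fractional Walrasian Equilibria and a Map on a Box}
Give every buyer a weight in $[0,1]$ for each bundle, and do not require her weights to sum to one. Now adjust weights and prices together:
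\begin{align*}
\text{weight}&\leftarrow\text{weight}+(1-\text{the buyer's total weight})-\text{regret},\\
\text{price}&\leftarrow\text{price}+\text{demand}-\text{supply}.
\end{align*}
Both are truncated at zero, and prices are also truncated at a level that nobody will pay. At a fixed point, the first rule forces the weights to sum to one \emph{and} to sit on bundles of zero regret. The second rule clears the market.

\begin{thm}[Informal]
If utilities are continuous and monotone, and every buyer has a finite willingness to pay, then a fractional Walrasian equilibrium exists.
\end{thm}

Niazadeh and Wilkens do not state the assumption on willingness to pay, but it is needed. Suppose two buyers compete for one item, and each gets utility $|S|+e^{-t}-1$ from paying $t$ for the bundle $S$. All their stated hypotheses hold, yet both buyers strictly prefer the item to nothing at every price. Their proof uses the assumption implicitly, when it takes a fixed budget to be large enough for every demanded bundle. We show that no weaker condition on individual buyers guarantees existence.

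\paragraph{Induced Configuration LPs and Integral Equilibria}
Each price vector induces a configuration LP. Its objective falls short of a natural upper bound by a sum of nonnegative terms, all of which vanish at an equilibrium. This gives both directions of the second result.

\begin{thm}[Informal]
Normalize utilities so that buying nothing has nonnegative utility. An allocation and prices form a Walrasian equilibrium exactly when the prices support a fractional equilibrium and the allocation is optimal for the LP they induce.
\end{thm}

Both proofs are in Section~\ref{sec:proofs}. Neither passes through the Arrow-Debreu market of the original paper. We treat that market in Section~\ref{sec:market} only because the original Theorem 5.3 is phrased in terms of it.

\paragraph{Related Work}
Equilibria for non-quasilinear unit-demand buyers go back to \citet{Quinzii}, \citet{Gale} and \citet{Maskin}. For general bundles, \citet{NW} reduce the auction to an exchange market, apply Kakutani's theorem while omitting the check of its hypotheses, and decompose the resulting aggregate demand into lotteries. Equilibria of convexified economies, often called pseudo-equilibria, also underlie the work of \citet{DKM} and \citet{NV}. \citet{BEJKT} handle income effects by applying Kakutani's theorem to utility levels. They impose a boundary condition on money, standard in that literature, which plays the role of finite willingness to pay.

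The shortest earlier route we know is to let buyers and an auctioneer best respond to one another, in the manner of \citet{AD}. This needs a fixed point theorem for correspondences and a check that best responses have convex values and a closed graph. There are also well-known ways to use only Brouwer's theorem. \citet{Nash} renormalizes lotteries and then analyzes a fixed point by an averaging argument. The projection map \citep{Eaves} and the method of \citet{Geanakoplos} place an optimization problem inside the map, so they need the continuity and the optimality conditions of its solution. Our map involves no correspondence, renormalization or inner convex program, and its fixed points are read off by comparing signs.

The simplification comes from the weight rule, which we have not seen elsewhere. The other ingredients are borrowed. The price rule is the classical truncated t\^atonnement, used for example by \citet{Budish}. Adjusting lotteries by payoff differences is Nash's idea, and encoding complementarity as $a=\max\{a+c,0\}$ is standard \citep{Eaves}. Rules that need only behave correctly at a fixed point are developed systematically by \citet{FHHH}. Finally, our identity is complementary slackness written out, so the idea behind the second proof is that of \citet{BM} and \citet{NW}.

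\section{Settings and Notations}

An auction has a set $\items$ of $m\ge1$ items and a set $\buyers$ of $n\ge1$ buyers. Buyer $i$ gets utility $u_i(S,t)\in\mathbb{R}$ from paying $t\ge0$ for $S\subseteq\items$. Throughout, \emph{every utility function is continuous and strictly decreasing in $t$, and nondecreasing in $S$}.

For prices $p\in\Rp^m$, write $p(S)=\sum_{j\in S}p_j$. The best utility of buyer $i$ and her \emph{regret} for $S$ are
\[
U_i(p)\triangleq\max_{T\subseteq\items}u_i(T,p(T)),\qquad
r_{i,S}(p)\triangleq U_i(p)-u_i(S,p(S))\ \ge0 .
\]
Both are continuous in $p$. She \emph{demands} $S$ if $r_{i,S}(p)=0$. For nonnegative weights $x=\{x_{i,S}\}_{i\in\buyers,S\subseteq\items}$, the \emph{slack} of buyer $i$ and the \emph{demand} for item $j$ are
\[
s_i(x)\triangleq1-\sum_{S}x_{i,S},\qquad
d_j(x)\triangleq\sum_{i}\sum_{S\ni j}x_{i,S}.
\]

\begin{defn}
A \emph{fractional Walrasian equilibrium} (fractional WE) is a pair $(x,p)$ of nonnegative weights and prices such that, for all $i$, $S$ and $j$:
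\begin{itemize}
\item \textbf{[Feasibility]} $s_i(x)=0$ and $d_j(x)\le1$.
\item \textbf{[Satisfaction]} If $x_{i,S}>0$, then $r_{i,S}(p)=0$.
\item \textbf{[Market clearance]} If $p_j>0$, then $d_j(x)=1$.
\end{itemize}
An \emph{allocation} is an integral $x$ that satisfies feasibility, so it gives the buyers disjoint and possibly empty bundles. A \emph{Walrasian equilibrium} (WE) is a fractional WE in which $x$ is an allocation.
\end{defn}

\begin{defn}
Buyer $i$ has \emph{finite willingness to pay} if $u_i(\items,R)<u_i(\emptyset,0)$ for some $R>0$. Such an $R$ is a \emph{cap} for her.
\end{defn}

Any number above a cap is again a cap, so finitely many such buyers have a common cap. If $R$ is a cap and $p(S)\ge R$, then $u_i(S,p(S))\le u_i(\items,R)<u_i(\emptyset,0)$. Hence
\begin{equation}\label{eq:cap}
r_{i,S}(p)=0\quad\Longrightarrow\quad p(S)<R .
\end{equation}

\section{From the Auction to an Arrow-Debreu Market}\label{sec:market}

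\begin{defn}[\citealp{NW}]
Fix $Z>0$. The \emph{corresponding market} trades the $m$ indivisible items and a divisible good, money, indexed by $M=m+1$. Buyer $i$ is endowed with $Z/n$ money, and her utility for holding $S$ and $y\ge0$ money is $u_i(S,Z/n-y)$. A seller is endowed with all the items, and her utility is the money she holds. The total supply is $w=(1,\dots,1,Z)$.

For $\tilde p\in\Rp^M$ with $\tilde p_M>0$, each agent chooses an optimal holding among those that cost no more than her endowment. Let $\tilde D(\tilde p)$ be the convex hull of the possible sums of these choices. The pair $(\tilde p,\tilde d)$ is a \emph{fixed point of the market correspondence} if
\[
\tilde d\in\tilde D(\tilde p)\qquad\text{and}\qquad
\tilde p\in\operatorname*{argmax}_{q\in\Rp^M}\ q\cdot(\tilde d-w).
\]
We call $p\in\Rp^m$ a \emph{fixed point price} if $p_j=\tilde p_j/\tilde p_M$ for all items $j$, for some such fixed point with $\tilde d_M=Z$.
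\end{defn}

Say that $Z$ is \emph{ample at $p$} if every bundle demanded at $p$ costs at most $Z/n$. This holds whenever $Z\ge n\,p(\items)$. By \eqref{eq:cap}, it holds at all prices at once if $Z/n$ is a common cap.\footnote{The original paper asks only for $Z>\sum_iu_i(\items,0)$, which is too weak. Take one item, two quasilinear buyers with values $4$ and $1$, and $Z=6$. Selling to the first buyer at price $4$ is a WE. Neither buyer can pay $4$ from a budget of $3$, so $4$ is not a fixed point price.}

\begin{lem}\label{lem:market}
If $Z$ is ample at $p$, then $p$ is a fixed point price if and only if it is the price vector of a fractional WE.
\end{lem}

\begin{proof}
Scaling $\tilde p$ changes neither fixed point condition, so take $\tilde p=(p,1)$. A buyer who takes $S$ keeps all her remaining money $Z/n-p(S)$ and gets utility $u_i(S,p(S))$. Since $Z$ is ample, her optimal choices of $S$ are exactly the bundles she demands. The seller takes $p(\items)$ in money, along with any set of free items. So $\tilde D(\tilde p)$ consists of the vectors
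\[
\tilde d=\Big(d(x)+e,\ Z+\sum_jp_j\big(1-d_j(x)\big)\Big),
\]
where $x$ gives each buyer a probability distribution over her demanded bundles, and $e\in[0,1]^m$ vanishes wherever $p_j>0$. The argmax condition says that $\tilde d\le w$, with equality wherever $\tilde p$ is positive. If it holds, then $(x,p)$ is a fractional WE. Conversely, a fractional WE $(x,p)$ with $e=0$ gives $\tilde d=(d(x),Z)$, which meets the condition.
\end{proof}

\section{The Induced Configuration LP}

\begin{defn}[\citealp{NW}]
Given prices $p$, let $v^{(p)}_i(S)\triangleq u_i(S,p(S))+p(S)$.\footnote{Definition 4.1 of the original prints $p(\items)$ for the last term. Its proofs use $p(S)$.} The \emph{induced configuration LP at $p$} is
\[
\text{maximize}\quad W_p(y)\triangleq\sum_{i,S}y_{i,S}\,v^{(p)}_i(S)
\quad\text{subject to}\quad y\ge0,\ \ s_i(y)\ge0\ \ \forall i,\ \ d_j(y)\le1\ \ \forall j .
\]
Its \emph{dual} minimizes $\sum_ia_i+\sum_jq_j$ over $a,q\ge0$, subject to $a_i+q(S)\ge v^{(p)}_i(S)$ for all $i$ and $S$.
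\end{defn}

This LP assigns value zero to leaving a buyer out, so it presupposes that buying nothing is worth at least zero. We call utilities \emph{normalized} if $u_i(\emptyset,0)\ge0$ for all $i$. Adding a constant to each $u_i$ achieves this without changing any equilibrium. Normalization gives $U_i(p)\ge0$, which the original proof uses without comment.\footnote{It cannot be dropped. With one item and one buyer of utility $|S|-t-2$, giving her the item for free is a WE of LP value $-1$, while $y=0$ has value $0$.}

\section{Main Results and Their Applications}

The following are Theorems 5.2 and 5.3 of \citet{NW} with their implicit assumptions written out. Part (b) of the first is an addition. It shows that part (a) covers the largest class of utility functions for which existence is guaranteed.

\begin{thm}\label{thm:frac}
\textup{(a)} If every buyer has finite willingness to pay, then a fractional WE exists.

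\textup{(b)} If a buyer does not have finite willingness to pay, then the auction among $m+1$ copies of her has no fractional WE.
\end{thm}

\begin{thm}\label{thm:int}
Suppose utilities are normalized. An allocation $x$ and prices $p\in\Rp^m$ form a WE if and only if:
\begin{itemize}
\item[\textup{(i)}] $p$ is the price vector of a fractional WE, and
\item[\textup{(ii)}] $x$ is optimal for the induced configuration LP at $p$.
\end{itemize}
If $Z$ is ample at $p$, then \textup{(i)} may be replaced by the condition that $p$ is a fixed point price of the corresponding market.
\end{thm}

The applications in the original paper follow quickly. The first describes fractional equilibrium prices through the dual.

\begin{cor}[\citealp{NW}]
For normalized utilities, $p$ is the price vector of a fractional WE if and only if $(U(p),p)$ is optimal for the dual of the induced LP at $p$.
\end{cor}

\begin{proof}
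The pair $(U(p),p)$ is dual feasible. By strong LP duality, it is optimal exactly when some primal feasible $y$ has the same objective value. This means that all terms on the right of identity \eqref{eq:gap} below vanish. A fractional WE provides such a $y$. Conversely, take such a $y$. If $s_i(y)>0$, then $U_i(p)=0\le u_i(\emptyset,0)$, so buyer $i$ demands $\emptyset$. Adding $s_i(y)$ to $y_{i,\emptyset}$ for every $i$ therefore gives a fractional WE.
\end{proof}

The other two are the classical unit-demand and quasilinear cases.

\begin{cor}[cf.\ \citealp{Quinzii,Gale,Maskin}]
Suppose every buyer has finite willingness to pay and is unit-demand, that is, $u_i(S,t)=\max_{j\in S}u_i(\{j\},t)$ for $S\neq\emptyset$. Then a WE exists.
\end{cor}

\begin{proof}
Take a fractional WE $(x,p)$. If $x_{i,S}>0$ and $S\ne\emptyset$, choose $j\in S$ with $u_i(\{j\},p(S))=u_i(S,p(S))=U_i(p)$. Since $u_i(\{j\},p_j)\le U_i(p)$, we have $p_j=p(S)$. So $\{j\}$ is demanded and the rest of $S$ is free, and moving the weight from $S$ to $\{j\}$ preserves the equilibrium. After these moves, $x$ is a fractional bipartite matching. The bipartite matching polytope has integral vertices \citep[Chapter 18]{Schrijver}, so $x$ is a combination of allocations with positive coefficients summing to one. Each of them lies in the support of $x$ and sells every item with $d_j(x)=1$, so it forms a WE with $p$.
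\end{proof}

\begin{cor}[\citealp{BM}]
Suppose $u_i(S,t)=v_i(S)-t$, with $v_i$ nondecreasing and $v_i(\emptyset)=0$. Then a WE exists if and only if the configuration LP with values $v_i$ has an integral optimum.
\end{cor}

\begin{proof}
Here $v_i^{(p)}=v_i$ for every $p$, and any $R>v_i(\items)$ is a cap. An integral optimum becomes an allocation of the same value when omitted buyers are given $\emptyset$. Now apply Theorems~\ref{thm:frac} and~\ref{thm:int}.
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

The only outside result used in this section is the theorem of \citet{Brouwer}: \emph{a continuous map from a finite product of nonempty compact intervals to itself has a fixed point.}

\subsection{Proof of Theorem~\ref{thm:frac}}

\paragraph{Part (a).}
Let $R$ be a common cap, and write $a^+=\max\{a,0\}$. On the box of all $(x,p)$ with $0\le x_{i,S}\le1$ and $0\le p_j\le R$, consider the continuous map
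\[
x_{i,S}\ \mapsto\ \big(x_{i,S}+s_i(x)-r_{i,S}(p)\big)^+,\qquad
p_j\ \mapsto\ \min\big\{R,\ (p_j+d_j(x)-1)^+\big\}.
\]
It sends the box to itself, because $x_{i,S}+s_i(x)\le1$ and $r_{i,S}(p)\ge0$. Let $(x,p)$ be a fixed point.

\begin{itemize}
\item \emph{Buyers.} Since $x_{i,S}$ is fixed, we have $s_i\le r_{i,S}$, with equality if $x_{i,S}>0$. Some bundle has zero regret, so $s_i\le0$. In particular, buyer $i$ puts positive weight on some bundle, and every such bundle $S$ has $0\le r_{i,S}=s_i\le0$. This proves both $s_i=0$ and satisfaction.

\item \emph{Items.} If $d_j>1$, then $p_j$ can be fixed only at $p_j=R$. By \eqref{eq:cap} no demanded bundle then contains $j$, so satisfaction gives $d_j=0$, a contradiction. Hence $d_j\le1$. If $d_j<1$, then $p_j$ can be fixed only at $p_j=0$, which is market clearance.
\end{itemize}
So $(x,p)$ is a fractional WE. \qed

\paragraph{Part (b).}
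The buyer's utility satisfies $u(\items,t)>u(\items,t+1)\ge u(\emptyset,0)$ for all $t\ge0$, so she never demands $\emptyset$. A fractional WE would then have $m\ge\sum_jd_j(x)=\sum_{i,S}|S|\,x_{i,S}\ge m+1$. \qed

\subsection{Proof of Theorem~\ref{thm:int}}

Let $G=\sum_iU_i(p)+\sum_jp_j$. Since $v_i^{(p)}(S)=U_i(p)-r_{i,S}(p)+p(S)$, every $y$ satisfies
\begin{equation}\label{eq:gap}
G-W_p(y)=\sum_iU_i(p)\,s_i(y)+\sum_{i,S}y_{i,S}\,r_{i,S}(p)+\sum_jp_j\big(1-d_j(y)\big).
\end{equation}
If $y$ is feasible for the LP, every term on the right is nonnegative, so $W_p(y)\le G$. If also $s_i(y)=0$ for all $i$, then $W_p(y)=G$ exactly when $(y,p)$ is a fractional WE.

Thus a WE $(x,p)$ attains $G$, which gives (ii), and it is itself a witness for (i). Conversely, (i) says that $G$ is attained, so (ii) gives $W_p(x)=G$, and $(x,p)$ is a WE. The last sentence of the theorem is Lemma~\ref{lem:market}. \qed

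\section{Conclusion}

For buyers with finite willingness to pay, fractional Walrasian equilibria arise as fixed points of one explicit map on a box. The proof uses only that regrets are continuous and that nobody demands an item priced at the cap. It therefore applies unchanged to any utilities with these two properties, including ones that are not monotone or that depend on the whole price vector. It leaves two questions unanswered:
\begin{itemize}
\item \emph{When does the adjustment converge?} Brouwer's theorem supplies a fixed point, but no way to reach it. Small steps might suffice for natural classes of utilities.
\item \emph{Is there an equally simple map in low dimension?} Ours has $n2^m+m$ coordinates, because it keeps a weight for every buyer and bundle.
\end{itemize}

\end{document}
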